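# The Price of Aggregation Ambiguity in Convex Multicriteria Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker who has settled on weights for $n$ criteria must still choose how to average them. We determine which fraction of the optimal value one decision can secure under a whole class of Kolmogorov (quasiarithmetic) means. Our main results concern convex problems with positive criteria and means with nonincreasing returns to scale. For equal weights, the best guarantee is of order $1/\ln n$, however unequal the scales of the criteria. For the power means with exponent at most one, it is exactly $1/B_n$, where $B_n=(2/e)\ln n+O(1)$ is an explicit sum, and this formula extends to arbitrary known positive weights. For equal weights and all means in the class with a concave kernel, it is $1/(B_n+1-o(1))$. We also allow an arbitrary set of positive weights, provided the means are at least as inequality-averse as the geometric mean. The best guarantee is then exactly $e^{-C}$, where $C$ is a Shannon capacity. By contrast, general symmetric concave aggregators admit only the guarantee $1/n$. Without convexity, or without the restriction on returns to scale, the guarantee can be zero.

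**Keywords:** aggregation ambiguity • Kolmogorov means • multicriteria decisions • relative regret • simultaneous optimization

## 1. Introduction

Turning several criteria into one objective takes two judgments. The first is how much each criterion counts. The second is how far a good score on one criterion may compensate for a poor score on another. The first judgment is sometimes easy, as when citizens count equally or scenarios have known probabilities. The second remains contentious even then, because the arithmetic, geometric, and harmonic means can recommend entirely different decisions.

Weber (2026) addresses the first judgment with a performance index, the worst-case ratio between the value of a decision and the best attainable value. For the second, he proposes Kolmogorov's means on axiomatic grounds and calls uncertainty about the right one *aggregation ambiguity*. He treats power means under full weight ambiguity, and observes that ratios of general means do not reduce to his linear framework (Example 15 and Remark 16). This leaves open how much performance can be guaranteed when the mean is unknown.

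We call the reciprocal of the best guarantee over all convex problems with positive criteria the *price of ambiguity*. Complete ignorance of the weights has price $n$. Ignorance of the mean concerns an entire function, the kernel, so one might expect it to cost at least as much. For means with nonincreasing returns to scale, it turns out to be exponentially cheaper:

- With equal weights, the price is of order $\ln n$ (Propositions 1 and 2).
- For power means with exponent at most one, we find the price exactly for any known positive weights. Admitting all concave kernels in the class adds at most one to the price, and for equal weights it adds $1-o(1)$ (Proposition 2).
- For equal weights, one explicit optimization problem delivers both of these upper bounds (Proposition 3).
- For means at least as inequality-averse as the geometric mean, we find the price of joint weight and aggregation ambiguity exactly, for every set of positive weights (Proposition 4).

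The reason is structural. With equal weights, such a mean cannot single out a criterion of intermediate rank: its elasticity with respect to the $k$-th lowest score is at most $1/\min\{k,n+1-k\}$. These bounds sum to about $2\ln n$.

### 1.1. Practical Examples

- **Distributional Policy:** A government chooses from a compact convex set of positive income profiles for a million equally weighted citizens. Some policy secures more than 7.9% of the best equally distributed equivalent income under all welfare functions of Atkinson (1970) and Kolm (1976) simultaneously. Maximizing the geometric mean guarantees only one millionth.
- **Pooled Investment:** A fund selects one positive payoff over $n$ equally likely scenarios from a compact convex set. It can give every risk-averse expected-utility investor with nondecreasing relative risk aversion the fraction $1/(B_n+1)$ of her best certainty equivalent, without knowing any utility function.

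### 1.2. Literature

**1.2.1. Simultaneous Optimization.** The closest work is by Goel and Meyerson (2006) and Goel et al. (2009). They approximate all symmetric, increasing, concave objectives that vanish at the origin. On convex sets their factor is logarithmic in the *inhomogeneity*, which compares the best average outcome with the best minimum outcome. Inhomogeneity is unbounded for fixed $n$, and for their class no factor below $n$ holds uniformly (Example 3). To our knowledge, no uniform factor of smaller order than $n$ has been published for general convex problems, even for power means.

**1.2.2. Power Means.** Bertsimas et al. (2012) bound the efficiency and fairness lost by maximizing a particular power mean. Barman and Sundaram (2020) approximate a range of power means within a constant factor in allocation problems with identical subadditive valuations. Kim et al. (2025) cover all exponents $p\le1$ with a list of decisions whose length is logarithmic in the ratio of the largest to the smallest reward. Our bounds need neither symmetry of the feasible set nor a bound on that ratio, and they cover an infinite-dimensional class of means.

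**1.2.3. Ambiguous Risk Attitudes.** Armbruster and Delage (2015) optimize worst-case certainty equivalents over a set of utility functions. Balter and Schweizer (2021) study minimax regret for power utilities and lognormal payoffs. We instead compare each certainty equivalent with its own optimum, uniformly over convex problems.

### 1.3. Outline

Section 2 introduces the means and the performance index. Section 3 determines the price of ambiguity and constructs decisions with the stated guarantees. Section 4 shows what fails without our assumptions. Section 5 concludes. Proofs are in the appendix.

## 2. Basic Framework

Let $n\ge2$ and $\mathcal N=\{1,\dots,n\}$. Let $\Delta$ be the unit simplex in $\mathbb R^n$, and $\Delta^\circ$ the set of its strictly positive elements. For $\lambda\in\Delta^\circ$ and nonempty $S\subseteq\mathcal N$, write $\lambda(S)=\sum_{i\in S}\lambda_i$ and $\underline\lambda=\min_i\lambda_i$. The *conditional weight* $\lambda^S\in\Delta$ equals $\lambda_i/\lambda(S)$ on $S$ and zero elsewhere. Relative entropy is $D(\tau\|s)=\sum_i\tau_i\ln(\tau_i/s_i)$. We use $0\ln0=0$ and $0^0=1$, and write $a\circ s$ for the componentwise product.

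### 2.1. Decision Problem

A *problem* consists of a nonempty compact action set $\mathcal X$ and a continuous vector of criteria $f:\mathcal X\to\mathbb R^n_{++}$. It is *convex* if every point of $\mathcal Y=\operatorname{co}f(\mathcal X)$ is weakly dominated by some feasible outcome $f(x)$. This holds when $\mathcal X$ is convex and the criteria are concave. It also holds for lotteries over finitely many actions, when the criteria are expected scores.

### 2.2. Means

A *kernel* is a continuous, strictly increasing function $h:\mathbb R_{++}\to\mathbb R$. Together with $\lambda\in\Delta^\circ$, it defines the mean (Kolmogorov 1930)
$$H(y)=H_h(y|\lambda)=h^{-1}\Big(\sum_i\lambda_ih(y_i)\Big).$$
The power mean $M_p$ has kernel $z^p/p$ for $p\ne0$, and kernel $\ln z$ for $p=0$.

The mean has *nonincreasing returns to scale* if
$$H(\alpha y)\le\alpha H(y),\qquad \alpha\ge1,\ y\in\mathbb R^n_{++}.\tag{1}$$
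That is, doubling all scores at most doubles their mean. This property depends only on the kernel (see the proof of Lemma 1). For twice differentiable kernels with $h'>0$, it says that relative risk aversion $-zh''(z)/h'(z)$ is nondecreasing (Pratt 1964). We use the following classes:

- $\mathcal S$ consists of all kernels satisfying (1).
- $\mathcal C$ consists of the concave kernels in $\mathcal S$.
- $\mathcal L$ consists of the kernels in $\mathcal S$ for which $\xi\mapsto h(e^\xi)$ is concave. Their means are at least as inequality-averse as the geometric mean.
- $\mathcal P_1$ and $\mathcal P_0$ consist of the power kernels with $p\le1$ and $p\le0$, respectively.

Thus $\mathcal P_0\subset\mathcal L\subset\mathcal C\subset\mathcal S$ and $\mathcal P_1\subset\mathcal C$. The class $\mathcal C$ also contains $-e^{-tz}$ and $(z+t)^p/p$, for $t>0$ and $0\ne p<1$. The convex kernel $e^z$ is not in $\mathcal S$.

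**Lemma 1.** *Let $h\in\mathcal S$ and $\lambda\in\Delta^\circ$. Then $h$ and $H$ are continuously differentiable. At each $y$, the elasticities $\sigma_i=\partial\ln H/\partial\ln y_i$ satisfy $0<\sigma_i\le\tau_i$ for some $\tau\in\Delta$ such that $\tau_i/\lambda_i$ is a monotone function of $y_i$. For power means one can take $\tau=\sigma$.*

In other words, the elasticities are bounded by a reweighting of $\lambda$ toward either the low scores or the high scores.

### 2.3. Performance Index

Let $\Omega\subseteq\Delta^\circ$ be a nonempty set of weights and $\mathcal H$ a class of kernels. The *performance index* of a decision $x$ is
$$\rho(x)=\inf_{\lambda\in\Omega,\ h\in\mathcal H}\ \frac{H_h(f(x)|\lambda)}{\max_{x'\in\mathcal X}H_h(f(x')|\lambda)}.\tag{2}$$
It is upper semicontinuous and therefore attains its maximum $\rho^*$. The *price of ambiguity* $\kappa(\Omega,\mathcal H)$ is the supremum of $1/\rho^*$ over all convex problems. We write $\kappa(\lambda,\mathcal H)$ when $\Omega=\{\lambda\}$. The same definitions apply to any family of positive continuous objectives.

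**Remark 1.** Let $f_i^*=\max_x f_i(x)$ and $\mathcal H\subseteq\mathcal S$. By (1), $\rho(x)\ge\min_if_i(x)/f_i^*$. For $\Omega=\Delta^\circ$, letting $\lambda$ approach the unit vectors shows that equality holds, which recovers the representation in Weber (2026, Proposition 2). Aggregation ambiguity therefore matters only when something is known about the weights. Averaging the outcomes of the $n$ individual maximizers gives the elementary bound $\kappa\le n$.

## 3. Robust Aggregation

### 3.1. A Logarithmic Guarantee

We begin with a bound that requires no concavity of the kernel. Define a set function by $r(\emptyset)=0$ and
$$r(S)=\max_{i\in S}\Big\{r(S\setminus\{i\})+\sup_{\lambda\in\Omega}\frac{\lambda_i}{\lambda(S)}\Big\}.$$
Given $y$, take an ordering $\pi$ with $y_{\pi(1)}\le\dots\le y_{\pi(n)}$. Let $S_k=\{\pi(1),\dots,\pi(k)\}$ and $T_k=\{\pi(k),\dots,\pi(n)\}$, with $S_0=T_{n+1}=\emptyset$, and put
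$$W(y)=\sum_{k=1}^n\big[r(S_k)-r(S_{k-1})+r(T_k)-r(T_{k+1})\big]\ln y_{\pi(k)}.$$
This is a sum of two extensions of the kind introduced by Lovász (1983). The coefficients telescope over tied scores, so $W$ is well defined and continuous.

**Proposition 1.** *Let $\mathcal H=\mathcal S$. In a convex problem, every maximizer $\hat x$ of $W(f(x))$ satisfies $\rho(\hat x)\ge1/(2e\,r(\mathcal N))$. For known weights, $r(\mathcal N)\le1+\ln(1/\underline\lambda)$. If $\lambda_i/\lambda_j\le R$ for all $i,j$ and all $\lambda\in\Omega$, then $r(\mathcal N)\le1+R\ln n$.*

The price thus remains logarithmic when the weights are only known to be equal up to a fixed factor.

### 3.2. The Exact Price Under Known Weights

For $w>0$ and $\mu\ge0$, let
$$c(w,\mu)=\frac{w}{w+\mu}\Big(\frac{\mu}{w+\mu}\Big)^{\mu/w}.$$
This function is homogeneous of degree zero and satisfies
$$w\ln\frac{w}{c(w,\mu)}=\int_\mu^{\mu+w}(1+\ln u)\,du.\tag{3}$$
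In particular, it decreases in $\mu$. For $\lambda\in\Delta^\circ$, put $\Lambda_i=\lambda_1+\dots+\lambda_i$ and $\Lambda_0=0$, and define
$$b_i=c\big(\lambda_i,\min\{\Lambda_{i-1},1-\Lambda_i\}\big),\qquad B=\sum_ib_i.\tag{4}$$
These numbers depend on the order in which the criteria are listed. Let $B^*(\lambda)$ be the largest value of $B$ over all orders.

For equal weights, $b_i=c_{\min\{i,n+1-i\}}$ and $B^*(\lambda)=B_n$, where
$$c_k=\frac{(k-1)^{k-1}}{k^k},\qquad \Gamma_k=\sum_{j=1}^kc_j,\qquad B_n=\Gamma_{\lceil n/2\rceil}+\Gamma_{\lfloor n/2\rfloor}.$$
We have $1/(ek)\le c_k\le1/k$ and $c_k=1/(ek)+O(k^{-2})$, so $B_n=(2/e)\ln n+O(1)$. Telescoping coefficients of this kind are familiar from Pólya's proof of Carleman's inequality (Hardy et al. 1934, theorem 334).

The next two lemmas supply the upper and lower bounds.

**Lemma 2.** *Let $y,z\in\mathbb R^n_{++}$ both have nondecreasing components, and suppose that $\sum_ib_iy_i/z_i\le B$. Then $M_p(y)\le B\,M_p(z)$ for every $p$, and $H(y)\le(B+1)H(z)$ for every kernel in $\mathcal S$.*

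The hypothesis is a weighted proportional-fairness condition (Kelly 1997), imposed on ranked scores.

For lower bounds, fix a family of objectives and a sequence of scale vectors $a^N\in\mathbb R^n_{++}$. Call $(\theta,\tau)\in(0,1]\times\Delta$ a *limit pair* if the family contains objectives $H_N$ such that, for some constants $A_N>0$,
$$H_N(a^N\circ s)/A_N\longrightarrow\prod_is_i^{\theta\tau_i}\quad\text{uniformly on compact subsets of }\mathbb R^n_{++}.$$

**Lemma 3.** *For any nonempty set $\mathcal T$ of limit pairs along a common sequence $(a^N)$, the price of the family satisfies*
$$\ln\kappa\ge\inf_{s\in\Delta^\circ}\ \sup_{(\theta,\tau)\in\mathcal T}\theta D(\tau\|s).$$

We can now state the main result.

**Proposition 2.** *Let $\lambda\in\Delta^\circ$ be known.*

*(i) For the power means with $p\le1$,*
$$\kappa(\lambda,\mathcal P_1)=B^*(\lambda)\le2+\frac2e\ln\frac1{2\underline\lambda}.$$

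*(ii) For all concave kernels with nonincreasing returns to scale,*
$$B^*(\lambda)\le\kappa(\lambda,\mathcal C)\le B^*(\lambda)+1.$$

*(iii) For equal weights and $n\to\infty$,*
$$\kappa(\lambda,\mathcal C)=B_n+1-O\Big(\frac{\ln\ln n}{\ln n}\Big).$$

Once the exponent of a power mean is unknown, giving up the parametric form for all of $\mathcal C$ costs at most one further unit. The lower bounds use criteria whose scales are extremely far apart, so a particular problem may allow a much higher index.

### 3.3. Robust Decisions: Computation

Evaluating (2) involves one benchmark for each kernel. With equal weights, the guarantees can be secured without computing any benchmark. Let $L_k(y)$ be the sum of the $k$ smallest components of $y$, and consider
$$\begin{aligned}\max_{x\in\mathcal X,\ z}\quad&\sum_{k=1}^nc_{\min\{k,n+1-k\}}\ln z_k\\ \text{subject to}\quad&0<z_1\le\dots\le z_n,\\ &z_1+\dots+z_k\le L_k(f(x)),\quad k\in\mathcal N.\end{aligned}\tag{5}$$
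This is a convex program when $\mathcal X$ is convex and the criteria are concave.

**Proposition 3.** *For equal weights and a convex problem, (5) has a solution. For every solution $(\hat x,\hat z)$, the decision $\hat x$ is Pareto-efficient. Its performance index is at least $1/B_n$ for $\mathcal P_1$ and at least $1/(B_n+1)$ for $\mathcal C$.*

The coefficients in (5) play the role of robust weights. They attach to ranks and are largest at both ends of the ranking.

**Example 1.** Divide a unit budget into shares $s_1,s_2,s_3$, each subject to a negligible positive lower bound, and let $f(s)=(s_1,10s_2,100s_3)$. Program (5) selects $s=(4/9,1/9,4/9)$. Its performance ratios for the minimum, the geometric mean, and the arithmetic mean are about 49%, 84%, and 46%. The guarantee is $1/B_3=4/9$. The equal split, which maximizes the geometric mean, achieves only 37% for the minimum and for the arithmetic mean.

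### 3.4. Limited Weight Ambiguity

Now let $\Omega$ be arbitrary. For an ordering $\pi$ with initial segments $S_k=\{\pi(1),\dots,\pi(k)\}$, define
$$C_\pi=\min_{s\in\Delta}\ \sup_{\lambda\in\Omega,\ k\in\mathcal N}D(\lambda^{S_k}\|s),\qquad C(\Omega)=\max_\pi C_\pi.$$
The number $C_\pi$ is the Shannon capacity of the channel that takes input $(\lambda,k)$ and emits a criterion drawn from $\lambda^{S_k}$ (Kemperman 1974). Our proofs use only the displayed definition.

**Proposition 4.** *For every nonempty $\Omega\subseteq\Delta^\circ$,*
$$\kappa(\Omega,\mathcal L)=\kappa(\Omega,\mathcal P_0)=e^{C(\Omega)}.$$

For means at least as inequality-averse as the geometric mean, the parametric and nonparametric prices therefore coincide.

**Example 2.** For $\Omega=\Delta^\circ$, the capacity is $\ln n$ and the price is $n$. For equal weights, let $\beta=(c_1,\dots,c_n)/\Gamma_n$ and $S_k=\{1,\dots,k\}$. Because $c_1\cdots c_k=k^{-k}$, every $\lambda^{S_k}$ has divergence $\ln\Gamma_n$ from $\beta$. Because $\beta$ is decreasing, it is a mixture of the $\lambda^{S_k}$. Their average divergence from any $s$ under this mixture is $\ln\Gamma_n+D(\beta\|s)$. Hence the price is exactly $\Gamma_n=(1/e)\ln n+O(1)$.

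**Table 1.** Guarantees for Convex Problems with Equal Weights (Rounded)

| $n$ | $\mathcal L$: $1/\Gamma_n$ | $\mathcal P_1$: $1/B_n$ | $\mathcal C$: $1/(B_n+1)$ | Elementary: $1/n$ |
|---|---|---|---|---|
| $10$ | 54.3% | 31.5% | 24.0% | 10% |
| $10^2$ | 37.2% | 20.6% | 17.1% | 1% |
| $10^4$ | 22.8% | 12.1% | 10.8% | 0.01% |
| $10^6$ | 16.5% | 8.6% | 7.9% | 0.0001% |

### 3.5. Performance in Kernel Units

Weber (2026, Remark 16) measures performance by ratios of $F_h(x)=\sum_i\lambda_ih(f_i(x))$ instead of ratios of means. For positive concave kernels, this index admits a guarantee without assumption (1).

**Proposition 5.** *Let $\lambda\in\Delta^\circ$ be known, and let $m$ be a positive integer with $m^m\ge1/\underline\lambda$. Every convex problem has a decision $\hat x$ with $F_h(\hat x)\ge\max_xF_h(x)/m$ for all positive concave kernels $h$. For equal weights, the price of this family of objectives is $(1+o(1))\ln n/\ln\ln n$.*

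The decision averages a few optimizers chosen on a geometric scale, an idea used by Goel and Meyerson (2006). Separability lets us place that scale on the fraction of criteria that can reach a target, which removes the dependence on inhomogeneity.

## 4. Scope of the Guarantees

The following examples show that the assumptions behind Propositions 1 and 2 cannot simply be dropped. All use equal weights.

**Example 3 (General Aggregators).** The lower averages $L_k(y)/k$ are symmetric, nondecreasing, concave, and homogeneous, but for $k<n$ they are not Kolmogorov means. With $a_i^N=N^i$, we have $L_k(a^N\circ s)/N^k\to s_k$. Lemma 3 gives $\kappa\ge\inf_s\max_k1/s_k=n$. The argument of Remark 1 gives the matching upper bound.

**Example 4 (Increasing Returns).** Let $n=2$, $\mathcal X=[0,1]$, and $f(x)=(1+x,\,N(2-x))$, with $N>18$. Consider the concave kernels
$$h(z)=\min\{z-t,\ \alpha(z-t)/N\},\qquad (t,\alpha)\in\{(9/2,\,2),\ (9/4,\,1/2)\}.$$
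The sum $h(f_1(x))+h(f_2(x))$ equals $1/2-x-9/N$ for the first kernel and $x/2-1/4-9/(8N)$ for the second. At every $x$, one of these sums is negative, so the corresponding mean is below $9/2$. Yet the first mean exceeds $N/8$ at $x=0$, and the second exceeds $N/8$ at $x=1$. Thus $\rho^*\le36/N$, and the class of all concave kernels has infinite price.

**Example 5 (Nonconvexity).** If the only feasible outcomes are $(1,1)$ and $(1/N,N)$, the harmonic and arithmetic means together force $\rho^*\le2/N$.

## 5. Conclusion

In convex problems with equal weights, a decision maker can leave the choice among all Kolmogorov means with nonincreasing returns open at a price of order $\ln n$. Leaving the weights open costs $n$, and so does admitting general symmetric concave aggregators. Kolmogorov's axioms thus have a quantitative consequence for robustness.

Two questions remain. For nonconcave kernels with equal weights, we have found the order of the price but not its leading constant. For arbitrary sets of weights, our exact formula covers $\mathcal L$, whereas for $\mathcal C$ we have only the bounds $e^{C(\Omega)}\le\kappa(\Omega,\mathcal C)\le2e\,r(\mathcal N)$.

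## Appendix. Proofs

We repeatedly use the following form of Jensen's inequality. If $\tau_i,u_i>0$ for $i\in P$ and $\theta=\sum_{i\in P}\tau_i$, then
$$\sum_{i\in P}\tau_i\ln\frac{u_i}{\tau_i}\le\theta\ln\frac{\sum_{i\in P}u_i}{\theta}.\tag{A.1}$$

**Proof of Lemma 1.** Let $\phi(\xi)=h(e^\xi)$, whose range $J$ is an open interval. For $t>0$, the map $g_t(v)=\phi(\phi^{-1}(v)+t)$ is an increasing homeomorphism of $J$. With $v_i=h(y_i)$ and $\bar v=\sum_i\lambda_iv_i$, condition (1) reads $\sum_i\lambda_ig_t(v_i)\le g_t(\bar v)$. Because $g_t$ is continuous and $0<\lambda_1<1$, this is equivalent to concavity of every $g_t$.

Both $g_t$ and its inverse therefore have finite right derivatives everywhere. The monotone function $\phi$ has a finite derivative at some point. Since $\phi(\xi\pm t)=g_t^{\pm1}(\phi(\xi))$, it has a finite right derivative at every point. Hence
$$I(v)=\phi'_+(\phi^{-1}(v))=\lim_{t\downarrow0}\frac{g_t(v)-v}{t}$$
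is finite, nonnegative, and concave on $J$, and thus continuous. It follows that $\phi$ is continuously differentiable. As $\phi$ is not constant, $I$ is not identically zero, so concavity makes it positive throughout $J$. Consequently $H$ is continuously differentiable, with $\sigma_i=\lambda_iI(v_i)/I(\bar v)>0$.

Let $\eta$ be a supergradient of $I$ at $\bar v$, and set
$$\tau_i=\lambda_i\Big(1+\frac{\eta\,(v_i-\bar v)}{I(\bar v)}\Big).$$
Then $\sigma_i\le\tau_i$, $\sum_i\tau_i=1$, and $\tau_i/\lambda_i$ is monotone in $y_i$. For power kernels, $I$ is affine, so $\sigma=\tau$. □

**Proof of Proposition 1.** Fix $h\in\mathcal S$ and $\lambda\in\Omega$. Suppose that $y_i$ is tied with no other score, and let $S=\{j:y_j\le y_i\}$ and $T=\{j:y_j\ge y_i\}$. By Lemma 1, the inequality $\tau_j/\lambda_j\ge\tau_i/\lambda_i$ holds throughout $S$ or throughout $T$. Since $\sum_j\tau_j=1$,
$$\sigma_i\le\tau_i\le\frac{\lambda_i}{\lambda(S)}+\frac{\lambda_i}{\lambda(T)}\le\frac{\partial W}{\partial\ln y_i}.$$
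By continuity, $W-\ln H$ is nondecreasing in each score, and so is $W$.

Put $d=2r(\mathcal N)\ge2$, so that $W(\alpha y)=W(y)+d\ln\alpha$. Let $\hat y=f(\hat x)$, let $y$ be any feasible outcome, and set $y'=\hat y+y/d$. Because $y'/(1+1/d)\in\mathcal Y$, optimality of $\hat x$ gives
$$W(y')\le W(\hat y)+d\ln(1+1/d)\le W(\hat y)+1.$$
As $y'\ge\hat y$, it follows that $H(y')\le eH(\hat y)$. By (1),
$$H(y)\le d\,H(y/d)\le d\,H(y')\le ed\,H(\hat y).$$

Finally, $r(\mathcal N)=\max_\pi\sum_k\sup_{\lambda\in\Omega}\lambda_{\pi(k)}/\lambda(S_k)$, where the first term equals one. For known weights, term $k\ge2$ is at most $\ln(\lambda(S_k)/\lambda(S_{k-1}))$. Under the ratio bound, it is at most $R/k$. Summing gives both estimates. □

**Proof of Lemma 2.** Let $\delta_i=\ln(y_i/z_i)$ and $\delta_i^+=\max\{\delta_i,0\}$. Fix $k$, let $\tau=\lambda^{\{1,\dots,k\}}$, and put $c_i^-=c(\lambda_i,\Lambda_{i-1})\le b_i$. By (3) and homogeneity,
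$$\tau_i\ln\frac{\tau_i}{c_i^-}=\int_{\Lambda_{i-1}/\Lambda_k}^{\Lambda_i/\Lambda_k}(1+\ln u)\,du,\qquad i\le k.\tag{A.2}$$
Take a nonempty $P\subseteq\{1,\dots,k\}$ with $\theta=\sum_{i\in P}\tau_i$. The integrand is increasing, so the sum of (A.2) over $P$ is at most its integral over $[1-\theta,1]$, which is $-(1-\theta)\ln(1-\theta)$. Adding (A.1) with $u_i=c_i^-e^{\delta_i}$ yields
$$\sum_{i\in P}\tau_i\delta_i\le\theta\ln\frac B\theta+(1-\theta)\ln\frac1{1-\theta}.$$
The right-hand side equals $\ln B$ when $\theta=1$. By concavity of the logarithm, it never exceeds $\ln(B+1)$. Therefore
$$\tau\cdot\delta\le\ln B,\qquad\tau\cdot\delta^+\le\ln(B+1).\tag{A.3}$$
Reversing the order proves (A.3) for $\tau=\lambda^{\{k,\dots,n\}}$. Every $\tau\in\Delta$ with $\tau_i/\lambda_i$ monotone in $i$ is a mixture of such conditional weights, so it also satisfies (A.3).

Along the path $(z_ie^{t\delta_i})_{i\in\mathcal N}$, for $0\le t\le1$, the scores remain nondecreasing in $i$. By Lemma 1, the derivative of $\ln H$ along the path is $\sigma\cdot\delta\le\tau\cdot\delta^+\le\ln(B+1)$. For a power mean, it is $\tau\cdot\delta\le\ln B$. Integrating over $t$ completes the proof. □

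**Proof of Lemma 3.** Fix $0<\varepsilon<1/n$. Consider the convex problems with $\mathcal X=\{s\in\Delta:s_i\ge\varepsilon\text{ for all }i\}$ and $f(s)=a^N\circ s$. Each has a decision $s^N$ with index at least $1/\kappa$. Along a subsequence, $s^N\to s\in\Delta^\circ$. For $(\theta,\tau)\in\mathcal T$, compare $s^N$ with the feasible decision $s'=(1-n\varepsilon)\tau+\varepsilon\mathbf 1$. In the limit,
$$\frac1\kappa\le\prod_i(s_i/s'_i)^{\theta\tau_i}\le\frac{e^{-\theta D(\tau\|s)}}{1-n\varepsilon}.$$
Hence $\ln\kappa\ge\ln(1-n\varepsilon)+\inf_s\sup_{\mathcal T}\theta D(\tau\|s)$. Now let $\varepsilon\to0$. □

**Proof of Proposition 2.** We proceed in three steps.

*Step 1: Upper bounds.* Let $(\mathcal H,\alpha)$ be either $(\mathcal P_1,B^*(\lambda))$ or $(\mathcal C,B^*(\lambda)+1)$. Given a convex problem, define
$$\mathcal A=\{z\in\mathbb R^n_{++}:\ \alpha H_h(z|\lambda)\ge H_h(f(x)|\lambda)\text{ for all }h\in\mathcal H,\ x\in\mathcal X\}.$$
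This set is nonempty, upward closed, and closed relative to $\mathbb R^n_{++}$. It is convex because the kernels are concave. It suffices to show that $\mathcal A$ meets $\mathcal Y$.

Suppose it does not. Then the compact convex set $\mathcal Y\subset\mathbb R^n_{++}$ is disjoint from the closure of $\mathcal A$, so some $q$ satisfies $\max_{\mathcal Y}q\cdot y<\inf_{\mathcal A}q\cdot z$. Upward closedness forces $q\ge0$. Adding a small positive constant to each $q_i$ preserves the strict inequality. After rescaling $q$, the budget set $\mathcal Q=\{y\in\mathbb R^n_{++}:q\cdot y\le1\}$ contains $\mathcal Y$ and misses $\mathcal A$.

List the criteria so that $q_i/\lambda_i$ is nonincreasing, and define $b$ and $B$ by (4) for this order. Let $\mathcal Q^\uparrow$ be the set of nondecreasing vectors in $\mathcal Q$.

Any $y\in\mathcal Q$ can be moved into $\mathcal Q^\uparrow$ without lowering any mean with a concave kernel. Start with singleton blocks. Whenever two adjacent blocks have decreasing values, merge them and assign them their $\lambda$-weighted average. By Jensen's inequality, this does not lower $\sum_i\lambda_ih(y_i)$. It does not raise $q\cdot y$, because it shifts the quantities $\lambda_iy_i$ toward smaller ratios $q_i/\lambda_i$ while preserving their sum. The process ends after at most $n-1$ merges.

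Let $z$ maximize $\sum_ib_i\ln z_i$ over $\mathcal Q^\uparrow$. A maximizer exists, because this set is bounded and the objective tends to $-\infty$ as any component tends to zero. The first-order condition gives $\sum_ib_iy_i/z_i\le B$ for all $y\in\mathcal Q^\uparrow$. Lemma 2 now implies $z\in\mathcal A$, a contradiction.

To bound $B$, let $m$ be the largest index with $\Lambda_{m-1}\le1-\Lambda_m$. Then $1\le m<n$. The minimum in (4) equals $\Lambda_{i-1}$ for $i\le m$ and $1-\Lambda_i$ for $i>m$. Applying Jensen's inequality to (3) gives $c(w,\mu)\le e^{-1}\ln(1+w/\mu)$ for $\mu>0$. Since $b_1=b_n=1$, telescoping yields
$$B\le2+\frac1e\ln\frac{\Lambda_m(1-\Lambda_m)}{\lambda_1\lambda_n}\le2+\frac2e\ln\frac1{2\underline\lambda}.$$

*Step 2: Lower bound for power means.* Choose an order with $B=B^*(\lambda)$, let $m$ be as above, and put $\beta=b/B$. Define $\tau^k=\lambda^{\{1,\dots,k\}}$ for $k\le m$ and $\tau^k=\lambda^{\{k,\dots,n\}}$ for $k>m$. Summing (A.2), or its mirror image, gives $D(\tau^k\|\beta)=\ln B$ for every $k$.

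By (3), $\beta_i/\lambda_i$ decreases on $\{1,\dots,m\}$ and increases on $\{m+1,\dots,n\}$. Hence $\beta=\sum_k\gamma_k\tau^k$ for some $\gamma\in\Delta$. For every $s\in\Delta^\circ$,
$$\max_kD(\tau^k\|s)\ge\sum_k\gamma_kD(\tau^k\|s)=\ln B+D(\beta\|s)\ge\ln B.$$

By Lemma 3, it remains to show that all $(1,\tau^k)$ are limit pairs along one sequence. Suppressing the superscript $N$, set
$$\ln a_i=\begin{cases}N^{2i},&i\le m,\\ N^{2n}-N^{2(n+1-i)},&i>m.\end{cases}\tag{A.4}$$
For $k\le m$, take $p=-N^{-2k-1}$. Then $a_i^p\to1$ for $i\le k$ and $a_i^p\to0$ for $i>k$. The normalized weights $\nu_i\propto\lambda_ia_i^p$ therefore tend to $\tau^k$. As $p\to0$,
$$\frac{M_p(a\circ s|\lambda)}{M_p(a|\lambda)}=M_p(s|\nu)\longrightarrow\prod_is_i^{\tau_i^k},\tag{A.5}$$
uniformly on compact sets.

For $k>m$, use the identity $M_p(y)=1/M_{-p}(1/y)$, with reciprocals taken componentwise. The vector $\exp(N^{2n})/a$, read in reverse order, has the form (A.4) with $n-m$ in place of $m$. The same argument thus applies with small positive exponents. This proves (i) and (ii).

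*Step 3: The additional unit.* Let the weights be equal, so that $B=B_n\to\infty$, and keep the notation of Step 2. For $k\le m$, put
$$j_k=\Big\lfloor\frac{k}{B+1}\Big\rfloor,\qquad\theta_k=1-\frac{j_k}{k}\ge\frac{B}{B+1},$$
and let $\tilde\tau^k$ be uniform on $\{j_k+1,\dots,k\}$. For $k>m$, define $(\theta_k,\tilde\tau^k)$ by reversing the order.

We first show that these are limit pairs along (A.4). Let $k\le m$ and $j=j_k$. The case $j=0$ is Step 2, so assume $j\ge1$. Take $p=-N^{-2k-1}$ and $t=\sqrt{a_ja_{j+1}}$. The kernel $-(z+t)^p$ lies in $\mathcal C$ and has mean $H(y)=M_p(y+t\mathbf 1)-t$.

Let $\tilde a_i=\max\{a_i,t\}$. Let $\tilde s_i=1$ for $i\le j$ and $\tilde s_i=s_i$ otherwise. Then $a_is_i+t=(1+o(1))\tilde a_i\tilde s_i$. As in (A.5),
$$\frac{M_p(a\circ s+t\mathbf 1)}{M_p(\tilde a)}\longrightarrow\prod_{i=j+1}^ks_i^{1/k}.$$
Moreover, $(M_p(\tilde a)/t)^p\to k/n<1$ while $p\uparrow0$, so $t/M_p(\tilde a)\to0$. Hence $(\theta_k,\tilde\tau^k)$ is a limit pair.

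For $k>m$, use means of the form $1/H(1/y)$, with $H$ constructed in the same way for the reversed reciprocal scales. These means inherit (1). Their kernels have the form $(1/z+t')^{p}$ with $t'>0$ and $-1<p<0$, so they are increasing and concave.

Next, since $c_1\cdots c_k=k^{-k}$,
$$\theta_kD(\tilde\tau^k\|\beta)=\theta_k\ln\frac B{\theta_k}-(1-\theta_k)\ln(1-\theta_k)=\ln(B+1)-d_k,$$
where $d_k$ is the relative entropy of $(\theta_k,1-\theta_k)$ from $(B,1)/(B+1)$. Relative entropy is at most the chi-squared divergence, so for $k\le m$,
$$d_k\le\frac1B\min\Big\{1,\frac{(B+1)^2}{k^2}\Big\},$$
and symmetrically for $k>m$. The vectors $\tau^k$ with support size at most $B^2$ carry total mixture weight at most $2\Gamma_{\lceil B^2\rceil}/B=O(\ln B/B)$. Consequently $\sum_k\gamma_kd_k=O(\ln B/B^2)$.

Let $\tilde\beta=\sum_k\gamma_k\tilde\tau^k$. From $\tilde\tau^k\le\tau^k/\theta_k$, we obtain $\tilde\beta\le(1+1/B)\beta$. For $i\le m$, we have $\beta_i=\sum_{k=i}^m\gamma_k/k$. Criterion $i$ is removed from the support of $\tau^k$ only when $k\ge l=\lceil(B+1)i\rceil$. If $l>m$, no term is lost. Otherwise
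$$\beta_i-\tilde\beta_i\le\beta_l\le\frac{e}{B+1}\,\beta_i.$$
The same reasoning applies to $i>m$. Thus $|\tilde\beta_i/\beta_i-1|\le e/B$ for all $i$, which gives $D(\tilde\beta\|\beta)\le e^2/B^2$.

Finally, fix $s\in\Delta^\circ$ and let $A=\max_k\theta_kD(\tilde\tau^k\|s)$. Then
$$\begin{aligned}A\sum_k\frac{\gamma_k}{\theta_k}&\ge\sum_k\gamma_kD(\tilde\tau^k\|s)\\&=\sum_k\gamma_kD(\tilde\tau^k\|\beta)+D(\tilde\beta\|s)-D(\tilde\beta\|\beta)\\&\ge\sum_k\frac{\gamma_k}{\theta_k}\big(\ln(B+1)-d_k\big)-\frac{e^2}{B^2}.\end{aligned}$$
Since $1\le1/\theta_k\le2$, it follows that $A\ge\ln(B+1)-O(\ln B/B^2)$, uniformly in $s$. Lemma 3 gives $\kappa(\lambda,\mathcal C)\ge B+1-O(\ln B/B)$. Together with (ii), this proves (iii). □

**Proof of Proposition 3.** The feasible vectors $z$ are bounded, and the objective tends to $-\infty$ as $z_1\to0$. Compactness of $\mathcal X$ therefore yields a solution. Each $L_k$ is concave and nondecreasing, so the set of feasible $z$ is convex. It contains the increasing rearrangement $y$ of every feasible outcome. The first-order condition gives $\sum_kb_ky_k/\hat z_k\le B_n$, and Lemma 2 applies to $y$ and $\hat z$.

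Let $u$ be the increasing rearrangement of $f(\hat x)$. For $h\in\mathcal C$,
$$\sum_k\big(h(\hat z_k)-h(u_k)\big)\le\sum_kh'(u_k)(\hat z_k-u_k)\le0.$$
The last step is summation by parts: the numbers $h'(u_k)$ are positive and nonincreasing, and all partial sums of $\hat z-u$ are nonpositive. Hence $H(\hat z)\le H(f(\hat x))$, which proves both guarantees.

A Pareto improvement on $\hat x$ would raise $L_n$ and lower no $L_k$. One could then raise $\hat z_n$, contradicting optimality. □

**Proof of Proposition 4.** Write $C=C(\Omega)$. For the lower bound, list the criteria in an order attaining $C$, and let $\ln a_i=N^{2i}$ for all $i$. By the argument for (A.5), $(1,\lambda^{S_k})$ is a limit pair for $\mathcal P_0$, for every $\lambda\in\Omega$ and $k\in\mathcal N$. Lemma 3 gives $\kappa(\Omega,\mathcal P_0)\ge e^C$.

For the upper bound, let $s^\pi$ attain $C_\pi$. It exists by lower semicontinuity. It lies in $\Delta^\circ$, because $C_\pi\le\ln n$ and each $\lambda\in\Omega$ has full support. Let $K$ be the convex hull of all the $s^\pi$. Given a convex problem and $s\in K$, let $z(s)$ be the unique maximizer of $\sum_is_i\ln z_i$ over $\mathcal Y$. It depends continuously on $s$.

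Consider the correspondence on $K$ given by
$$s\longmapsto\operatorname{co}\{s^\pi:\ \pi\text{ sorts }z(s)\text{ in nondecreasing order}\}.$$
Its values are nonempty, compact, and convex. It is upper semicontinuous, because every ordering that sorts a vector sufficiently close to $z$ also sorts $z$. By Kakutani's (1941) theorem, it has a fixed point $s$. Put $z=z(s)$. The first-order condition gives $\sum_is_iy_i/z_i\le1$ for all $y\in\mathcal Y$.

Fix $\lambda\in\Omega$. A nonempty lower level set $S=\{i:z_i\le t\}$ is an initial segment of every ordering that sorts $z$. Convexity of $D$ in its second argument therefore gives $D(\lambda^S\|s)\le C$. Applying (A.1) with $u_i=s_iy_i/z_i$, we obtain
$$\sum_{i\in S}\lambda_i\big(\ln(y_i/z_i)-C\big)\le0,\qquad y\in\mathcal Y.\tag{A.6}$$
For $h\in\mathcal L$, the function $\phi(\xi)=h(e^\xi)$ is concave, so
$$\sum_i\lambda_i\big(h(y_i)-h(e^Cz_i)\big)\le\sum_i\lambda_i\,\phi'(C+\ln z_i)\big(\ln(y_i/z_i)-C\big).$$
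The numbers $\phi'(C+\ln z_i)$ form a nonnegative combination of indicators of lower level sets of $z$. By (A.6), the right-hand side is nonpositive. Using (1), we conclude that $H(y)\le H(e^Cz)\le e^CH(z)$. Any decision whose outcome dominates $z$ thus has index at least $e^{-C}$. Since $\mathcal P_0\subset\mathcal L$, both equalities follow. □

**Proof of Proposition 5.** On a compact subinterval of $\mathbb R_{++}$, every positive concave kernel is a nonnegative mixture of the functions $\min\{z,t\}$ with $t>0$. Conversely, each of these functions is a uniform limit there of positive concave kernels. It therefore suffices to consider
$$G(y,t)=\sum_i\lambda_i\min\{y_i,t\},\qquad G^*(t)=\max_xG(f(x),t).$$

The function $v(t)=G^*(t)/t$ is continuous and nonincreasing, and equals one for small $t$. Let $t_1$ be the largest feasible score, so that $v(t_1)\ge\underline\lambda$. Thresholds above $t_1$ give the same objective as $t_1$. Choose $t_1\ge\dots\ge t_m>0$ with $v(t_{j+1})=\min\{1,mv(t_j)\}$. Let $y^j$ be an optimal outcome for $t_j$, and let $\hat y=f(\hat x)$ dominate the average of $y^1,\dots,y^m$.

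Given $t\le t_1$, let $j$ be the largest index with $t\le t_j$. Then $v(t)\le mv(t_j)$, where the case $j=m$ uses $m^m\underline\lambda\ge1$. Since $\hat y\ge y^j/m$, we have $mG(\hat y,t)\ge G(y^j,mt)$. There are two cases:

- If $mt\ge t_j$, then $G(y^j,mt)\ge G^*(t_j)\ge G^*(t)$.
- If $mt<t_j$, then $G(y^j,mt)\ge mt\,v(t_j)\ge t\,v(t)=G^*(t)$.

This proves the guarantee. For equal weights, the least admissible $m$ is $(1+o(1))\ln n/\ln\ln n$.

For the lower bound, let $n$ be large, $k=\lfloor\ln n/\ln\ln n\rfloor$, and $Q=\lfloor\ln n\rfloor$. Split the criteria into $k$ blocks with cumulative sizes $P_j=Q^{j-1}$ for $1\le j<k$ and $P_k=n$, and put $P_0=0$. Then $P_{j-1}/P_j\le1/Q$ for all $j$.

A decision is a vector of $k$ shares $s_j\ge\varepsilon$ summing to one, and each criterion in block $j$ equals $N^{-j}s_j$. As $N\to\infty$,
$$nN^j\,G(f(s),N^{-j})\longrightarrow P_{j-1}+(P_j-P_{j-1})s_j,$$
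uniformly in $s$. The maximum of this limit tends to $P_j$ as $\varepsilon\to0$. Every decision has some $s_j\le1/k$, so the best guarantee is at most $1/k+1/Q=(1+o(1))\ln\ln n/\ln n$. □

## References

Armbruster B, Delage E (2015) Decision making under uncertainty when preference information is incomplete. *Management Sci.* 61(1):111–128.

Atkinson AB (1970) On the measurement of inequality. *J. Econom. Theory* 2(3):244–263.

Balter AG, Schweizer N (2021) Robust decisions for heterogeneous agents via certainty equivalents. arXiv:2106.13059.

Barman S, Sundaram RG (2020) Uniform welfare guarantees under identical subadditive valuations. arXiv:2005.00504.

Bertsimas D, Farias VF, Trichakis N (2012) On the efficiency-fairness trade-off. *Management Sci.* 58(12):2234–2250.

Goel A, Meyerson A (2006) Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica* 44(4):301–323.

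Goel A, Meyerson A, Weber TA (2009) Fair welfare maximization. *Econom. Theory* 41(3):465–494.

Hardy GH, Littlewood JE, Pólya G (1934) *Inequalities* (Cambridge University Press, Cambridge, UK).

Kakutani S (1941) A generalization of Brouwer's fixed point theorem. *Duke Math. J.* 8(3):457–459.

Kelly F (1997) Charging and rate control for elastic traffic. *Eur. Trans. Telecomm.* 8(1):33–37.

Kemperman JHB (1974) On the Shannon capacity of an arbitrary channel. *Indag. Math. (Proc.)* 77(2):101–115.

Kim CW, Moondra J, Verma S, Pollack M, Kong L, Tambe M, Gupta S (2025) Navigating the social welfare frontier: Portfolios for multi-objective reinforcement learning. *Proc. Internat. Conf. Machine Learn.* arXiv:2502.09724.

Kolm S-C (1976) Unequal inequalities. I. *J. Econom. Theory* 12(3):416–442.

Kolmogorov AN (1930) Sur la notion de la moyenne. *Atti Accad. Naz. Lincei Rend.* 12(9):388–391.

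Lovász L (1983) Submodular functions and convexity. Bachem A, Grötschel M, Korte B, eds. *Mathematical Programming: The State of the Art* (Springer, Berlin), 235–257.

Pratt JW (1964) Risk aversion in the small and in the large. *Econometrica* 32(1–2):122–136.

Weber TA (2026) Relatively robust multicriteria decisions. *Management Sci.* 72(4):3175–3203.
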